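\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\V}[1]{\boldsymbol{#1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{The Optimal Rate of Hypergradient Scarcity\\ in Laplacian Graph Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a graph is learned by bilevel optimization from a few labelled nodes, remote edges receive little supervision.
For the Laplacian regularization model, Ghanem, Vaiter and Keriven bounded the hypergradient of an edge lying $q$ hops from the inner labels and $k$ hops from the outer labels by a multiple of $(1-\mu)^{q+k}$, where $1/\mu$ is the condition number of the inner problem. They left the search for a tight bound open.
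We determine, up to absolute constants, the largest total hypergradient that all such edges can receive, as a function of $q$, $k$, $\mu$ and one parameter measuring the amount of labels.
Up to a linear factor, it decays like $\rho^{\,q+\max(q,k)}$ with $\rho=(1-\sqrt\mu)/(1+\sqrt\mu)$. This improves on the earlier bound, and also on the rate $\rho^{q+k}$ given by the general theory of sensitivity decay.
The dependence on the smallest eigenvalue drops from an inverse power to the square root of a logarithm.
We give matching examples in every regime, a bound for individual edges that implies the earlier one, and extensions to clustered labels and to other losses.
\end{abstract}

\section{Introduction}

\IEEEPARstart{G}{raph}-based methods for Semi-Supervised Learning (SSL) spread a few known labels along the edges of a graph, so errors in the graph become errors in the predictions.
One remedy is to treat the edge weights as hyperparameters and to tune them by gradient descent on a held-out loss \cite{franceschi}.
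This can only correct the edges that the gradient reaches.

Fatemi \emph{et al.} \cite{fatemi} noticed that a shallow Graph Neural Network (GNN) sends no gradient to edges far from the labels.
Ghanem, Vaiter and Keriven \cite{ghanem} established this \emph{gradient scarcity} in the bilevel setting. They also proved an exponential decay for the Laplacian regularization, although its predictions depend on the whole graph.
They found their estimate to be loose in experiments, and asked for a tighter one and for its relation to the placement of the labels.
We address both questions.

\subsection{Semi-supervised model}

Let $\mathcal G=(V,E)$ be a simple undirected graph on $n$ nodes, with hop distance $d$.
The weight matrix $\V A$ is symmetric, nonnegative and zero outside $E$, and the edges of positive weight are assumed to connect $V$.
For an edge $e=\{i,j\}$ with an arbitrary fixed orientation, we write $A_e=A_{ij}$ and $\nabla_e\V f=f_i-f_j$. The Laplacian $\V L$ satisfies $\V f^\top\V L\V f=\sum_eA_e(\nabla_e\V f)^2$, and $\tilde{\V L}=\V L/|E|$.

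Real labels $y_i$ are known on two disjoint nonempty sets $V_{tr}$ and $V_{out}$. We put $y_i=0$ elsewhere and $y_\infty=\max_i|y_i|$.
For $\lambda>0$, the prediction is
\begin{equation}\label{eq:inner}
\V Y(\V A)=\argmin_{\V Y}\ \frac1{|V_{tr}|}\sum_{i\in V_{tr}}(Y_i-y_i)^2+\lambda\V Y^\top\tilde{\V L}\V Y .
\end{equation}

\subsection{Bilevel problem and hypergradient mass}

The weights are learned by minimizing
\begin{equation}\label{eq:outer}
F_{out}(\V A)=\frac1{|V_{out}|}\sum_{u\in V_{out}}\big(\V Y(\V A)_u-y_u\big)^2 .
\end{equation}
The \emph{hypergradient} of an edge $e$ is $\partial F_{out}/\partial A_e$.
For integers $q,k\ge0$, let
\[
U_{q,k}=\{i\in V:\ d(i,V_{tr})\ge q,\ d(i,V_{out})\ge k\},
\]
and let $E_{q,k}$ be the set of edges with both endpoints in $U_{q,k}$.
Besides individual hypergradients, we study the \emph{mass}
\begin{equation}\label{eq:mass}
\M_{q,k}=\sum_{e\in E_{q,k}}A_e\Big|\frac{\partial F_{out}}{\partial A_e}\Big| .
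\end{equation}
To first order, $\varepsilon\M_{q,k}$ is the largest decrease of $F_{out}$ obtainable by changing each remote weight by a fraction at most $\varepsilon$.

Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

\subsection{Contributions}

Let $\kappa_i=1/|V_{tr}|$ on $V_{tr}$ and $\kappa_i=0$ elsewhere. Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of
\[
\V B=\diag(\V\kappa)+\lambda\tilde{\V L}.
\]
With $\mu=\mu_{\min}/\mu_{\max}$, the theorem of \cite{ghanem} gives, for $e\in E_{q,k}$,
\begin{equation}\label{eq:old}
\Big|\frac{\partial F_{out}}{\partial A_e}\Big|\lesssim
\frac{\lambda y_\infty^2}{|E|}\,
\frac{1+\mu_{\min}\sqrt{|V_{tr}||V_{out}|}}{\mu_{\min}^3|V_{tr}|\sqrt{|V_{out}|}}\,(1-\mu)^{q+k}.
\end{equation}
(Its proof treats the unaveraged outer loss, so we have divided the stated bound by $|V_{out}|$.)
Known polynomial approximation arguments \cite{demko,brown} allow one to replace $1-\mu$ by $\rho=(1-\sqrt\mu)/(1+\sqrt\mu)$, and we do not claim that step as new. The resulting bound is still not tight.

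\textbf{We prove that the correct exponent is $q+\max(q,k)$}, up to a linear factor, in place of $q+k$.
\textbf{We bound all remote edges at once}, by a quantity that grows only like the square root of a logarithm as $\mu_{\min}\to0$ (Theorem~\ref{thm:upper}).
\textbf{We prove that this bound is optimal} up to an absolute constant, uniformly in its four parameters (Theorem~\ref{thm:lower}).
We then give a rate that does not depend on where the labels are, and treat non-quadratic losses.
Finally, we exhibit unweighted trees on which a single edge attains our bounds.

\section{Related work}

Bilevel learning of graphs for GNNs goes back to \cite{franceschi}.
The lack of supervision on remote edges is studied in \cite{fatemi,lu} for models of finite depth, and \cite{kim} measures empirically how much of the gain of bilevel methods is due to the learned graph.
The closest work is \cite{ghanem}, whose setting we keep. We know of no later improvement of \eqref{eq:old} for this model.

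Decay of sensitivity with distance is a well-studied topic.
Demko, Moss and Smith \cite{demko} used Chebyshev approximation to bound the entries of inverses of sparse matrices.
Rebeschini and Tatikonda \cite{rebeschini} proved exponential decay for network flows on expanders, Brown \emph{et al.} \cite{brown} obtained the Chebyshev rate for linearly constrained convex programs, and Shin \emph{et al.} \cite{shin} treated nonlinear programs.
These results give one factor of the rate per hop between the perturbation and the observation, which here means the exponent $q+k$.
We go further by using that the same spectrum also limits the \emph{number} of nodes far from $V_{tr}$, as in the eigenvalue bounds on distances between sets of \cite{chung}.

Sums of absolute sensitivities appear in the localization of electrical flows \cite{schild,gurel}, where a logarithmic bound is known for the transfer current matrix.
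Guha \cite{guha} bounds the effect of relative conductance errors on harmonic interpolation through the square root of an effective resistance. These bounds do not involve the distances $q$ and $k$.
Our logarithmic estimate joins, by a weighted Cauchy--Schwarz inequality, discrete forms of two classical tools: the Littlewood--Paley identity \cite{garnett} and Moser's logarithmic energy estimate \cite{moser}.

Our lower bound uses the fact that a bounded martingale can have mean variation of order $\sqrt K$ in $K$ steps \cite{mertens}.
Binary trees were used to show that harmonic measure is sensitive to conductances in \cite{benjamini,ding}.
For the series and parallel laws of electrical networks, we refer to \cite{lyons}.

\section{Sharp hypergradient scarcity with the Laplacian regularization}\label{sec:upper}

We call $c_e=\lambda A_e/|E|$ the conductance of $e$, so that
\begin{equation}\label{eq:form}
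\|\V f\|_B^2:=\V f^\top\V B\V f=\sum_i\kappa_if_i^2+\sum_ec_e(\nabla_e\V f)^2 .
\end{equation}
Write $\V Y=\V Y(\V A)$. Let $g_u=2(Y_u-y_u)/|V_{out}|$ on $V_{out}$ and $g_u=0$ elsewhere.
The prediction $\V Y$ and the \emph{adjoint} vector $\V P$ are the solutions of
\begin{equation}\label{eq:systems}
\V B\V Y=\diag(\V\kappa)\V y,\qquad \V B\V P=\V g .
\end{equation}
The next lemma collects the standard facts about these systems.

\begin{lemma}\label{lem:basic}
The matrix $\V B$ is positive definite, $\V B^{-1}$ has nonnegative entries, $\|\V 1\|_B=1$ and $\mu_{\min}\le1/n$. Moreover,
\[
\|\V Y\|_\infty\le y_\infty,\quad \|\V Y\|_B\le y_\infty,\quad \|\V g\|_\infty\le\frac{4y_\infty}{|V_{out}|},
\]
and for every edge $e$,
\begin{equation}\label{eq:adjoint}
\frac{\partial F_{out}}{\partial A_e}=-\frac{\lambda}{|E|}\,\nabla_e\V Y\,\nabla_e\V P .
\end{equation}
\end{lemma}

Our bound involves any two numbers $\mu,\eta\in(0,1)$ with
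\begin{equation}\label{eq:class}
\mu\le\frac{\mu_{\min}}{\mu_{\max}},\qquad \eta\le\mu_{\min}|V_{out}| .
\end{equation}
Equality may always be taken in both. We set
\begin{equation}\label{eq:zeta}
\rho=\frac{1-\sqrt\mu}{1+\sqrt\mu},\qquad
\zeta=\frac{\rho^{2q}}{\eta}\log\big(1+\sqrt\eta\,\rho^{\,k-q}\big).
\end{equation}

\begin{theorem}\label{thm:upper}
Under \eqref{eq:class}, for all integers $q,k\ge0$,
\begin{equation}\label{eq:main}
\M_{q,k}\le230\,y_\infty^2\sqrt{\log(1+\zeta^2)} ,
\end{equation}
and every $e\in E_{q,k}$ satisfies
\begin{equation}\label{eq:point}
\Big|\frac{\partial F_{out}}{\partial A_e}\Big|\le320\,\frac{\lambda y_\infty^2}{|E|\mu_{\min}}\,\zeta .
\end{equation}
\end{theorem}

To compare with \eqref{eq:old}, take equality in \eqref{eq:class}.
We have $\zeta\le\rho^{q+k}/\sqrt\eta$ and $\mu_{\min}^{3/2}|V_{tr}|\le n^{-1/2}$. Hence the ratio of the right side of \eqref{eq:point} to that of \eqref{eq:old} is
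\[
\lesssim n^{-1/2}\Big(\frac{\rho}{1-\mu}\Big)^{q+k}=n^{-1/2}(1+\sqrt\mu)^{-2(q+k)} .
\]
So Theorem~\ref{thm:upper} implies \eqref{eq:old} on every instance. The new exponent is visible in the inequality
\[
\zeta\le\eta^{-1}\Big(1+(q-k)_+\log\tfrac1\rho\Big)\,\rho^{\,q+\max(q,k)} .
\]
More precisely, $\sqrt{\log(1+\zeta^2)}$ has three regimes, in which it is of order
\[
\begin{cases}
\sqrt{1+\log(\rho^{2(q+k)}/\eta)}, & \eta\le\rho^{2(q+k)},\\[2pt]
\rho^{q+k}/\sqrt\eta, & \rho^{2(q+k)}\le\eta\le\rho^{2(q-k)},\\[2pt]
\frac{\rho^{2q}}{\eta}\big(1+\log\frac{\eta}{\rho^{2(q-k)}}\big), & \eta\ge\rho^{2(q-k)} .
\end{cases}
\]
Section~\ref{sec:lower} shows that all three occur.

The proof has three steps. We first localize $\V Y$. We then localize $\V P$, using that few outer labels can be far from $V_{tr}$. Last, we combine the two estimates through a logarithmic inequality.
By homogeneity, we assume $y_\infty=1$ in the rest of this section.

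\subsection{Proof of Lemma~\ref{lem:basic} and polynomial localization}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
If \eqref{eq:form} vanishes, then $\V f$ is constant and zero on $V_{tr}$, so $\V B$ is positive definite.
The matrix $\V I-\V B/\mu_{\max}$ has nonnegative entries and norm less than $1$. Summing its powers shows that $\V B^{-1}$ has nonnegative entries.
From $\V B\V 1=\V\kappa$ we get $n\mu_{\min}\le\|\V 1\|_B^2=1$, and $|\V Y|\le\V B^{-1}\V\kappa=\V 1$ entrywise.
This gives the bound on $\V g$, and $\|\V Y\|_B^2=\sum_i\kappa_iy_iY_i\le1$.
Finally, differentiating \eqref{eq:systems} with respect to $A_e$ gives $\partial\V Y=-\V B^{-1}(\partial\V B)\V Y$. Thus $\partial F_{out}=\V g^\top\partial\V Y=-\V P^\top(\partial\V B)\V Y$, which is \eqref{eq:adjoint}.
\end{proof}

We measure a vector on a set $U\subseteq V$ by the quotient seminorm
\[
[\V f]_U=\min\{\|\V f'\|_B:\ \V f'=\V f\text{ on }U\}.
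\]
By \eqref{eq:form} and the definition of $\mu_{\min}$,
\begin{equation}\label{eq:semi}
\sum_{e\subseteq U}c_e(\nabla_e\V f)^2\le[\V f]_U^2,\qquad
\mu_{\min}\sum_{i\in U}f_i^2\le[\V f]_U^2 .
\end{equation}
The following is the argument of \cite{demko}, written for this seminorm.

\begin{lemma}\label{lem:cheb}
Let $r\ge0$ be an integer. If $U$ is at distance at least $r$ from the support of $\V B\V f$, then $[\V f]_U\le2\rho^r\|\V f\|_B$.
\end{lemma}
\begin{proof}
The case $r=0$ is clear. For $r\ge1$, let $T_r$ be the Chebyshev polynomial of degree $r$, and
\[
p(x)=T_r\Big(\frac{1+\mu-2x/\mu_{\max}}{1-\mu}\Big)\Big/\,T_r\Big(\frac{1+\mu}{1-\mu}\Big).
\]
The denominator equals $(\rho^r+\rho^{-r})/2$. Hence $|p|\le2\rho^r$ on $[\mu\mu_{\max},\mu_{\max}]$, and $\|p(\V B)\V f\|_B\le2\rho^r\|\V f\|_B$.
Since $p(0)=1$, we have $\V f-p(\V B)\V f=\pi(\V B)\V B\V f$ for a polynomial $\pi$ of degree $r-1$.
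Each multiplication by $\V B$ extends a support by at most one hop, so this vector vanishes on $U$.
\end{proof}

\subsection{Decay of the adjoint}

Applied directly to $\V P$, Lemma~\ref{lem:cheb} treats all outer labels as if they were exactly $k$ hops from $U_{q,k}$.
When $q$ is much larger than $k$, there is no room for them there.

\begin{lemma}\label{lem:volume}
For every integer $r$, at most $4\rho^{2r}/\mu_{\min}$ nodes are at distance at least $r$ from $V_{tr}$.
\end{lemma}
\begin{proof}
For $r\le0$, use $n\le1/\mu_{\min}$. Otherwise let $U$ be the set of these nodes. As $\V B\V 1=\V\kappa$ is supported on $V_{tr}$, \eqref{eq:semi} and Lemma~\ref{lem:cheb} give $\mu_{\min}|U|\le[\V 1]_U^2\le4\rho^{2r}$.
\end{proof}

\begin{lemma}\label{lem:adj}
If $U=U_{q,k}$ is nonempty, then $[\V P]_U\le80\,\rho^{-q}\zeta$.
\end{lemma}
\begin{proof}
Put $\chi=\sqrt\eta\,\rho^{k-q}$. Since $d(V_{out},U)\ge k$, the sets
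\[
O_t=\{u\in V_{out}:\ 2^{-t-1}\rho^k<\rho^{d(u,U)}\le2^{-t}\rho^k\},\quad t\ge0,
\]
partition $V_{out}$. Let $\V g_t$ equal $\V g$ on $O_t$ and zero elsewhere, and let $\V P_t=\V B^{-1}\V g_t$.

Suppose that $O_t$ is nonempty, and let $r$ be the largest value of $d(u,U)$ on it.
By the triangle inequality, all of $O_t$ is at distance at least $q-r$ from $V_{tr}$. Since $\rho^{-r}<2^{t+1}\rho^{-k}$, Lemma~\ref{lem:volume} gives
\[
\frac{|O_t|}{|V_{out}|}\le\frac{4\rho^{2(q-r)}}{\eta}\le\frac{16\cdot4^t}{\chi^2}.
\]
This ratio is also at most $1$. By Lemma~\ref{lem:basic},
\[
\|\V P_t\|_B^2\le\frac{\|\V g_t\|_2^2}{\mu_{\min}}\le\frac{16}{\eta}\,\frac{|O_t|}{|V_{out}|}.
\]
Lemma~\ref{lem:cheb}, with the distance $d(O_t,U)$, now yields
\begin{align*}
[\V P_t]_U&\le2\cdot2^{-t}\rho^k\cdot\frac4{\sqrt\eta}\min\Big(1,\frac{4\cdot2^t}{\chi}\Big)\\
&=\frac{8\rho^q}{\eta}\min(2^{-t}\chi,4).
\end{align*}
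For $x\ge0$ we have
\[
\frac{\min(x,4)}{10}\le\frac{x/2}{1+x}\le\log(1+x)-\log(1+x/2).
\]
With $x=2^{-t}\chi$ the right side telescopes over $t$. Therefore $[\V P]_U\le\sum_t[\V P_t]_U\le80\rho^q\eta^{-1}\log(1+\chi)$.
\end{proof}

\subsection{A logarithmic Cauchy--Schwarz inequality}

By \eqref{eq:adjoint}, the mass is a sum of terms $c_e|\nabla_e\V Y||\nabla_e\V P|$.
The usual Cauchy--Schwarz inequality is wasteful for this sum when the two energies are large, because it ignores that $\|\V Y\|_\infty\le1$ and $\|\V g\|_1\le4$.

\begin{lemma}\label{lem:log}
Let $E'\subseteq E$ and $a,b>0$ satisfy
\[
\sum_{e\in E'}c_e(\nabla_e\V Y)^2\le a^2,\qquad\sum_{e\in E'}c_e(\nabla_e\V P)^2\le b^2 .
\]
Then
\[
\sum_{e\in E'}c_e|\nabla_e\V Y||\nabla_e\V P|\le4\sqrt{\log(1+a^2b^2/8)} .
\]
\end{lemma}
\begin{proof}
For an edge $e=\{i,j\}$ and a continuous function $\psi$ on $[0,\infty)$, write
\[
\langle\psi\rangle_e=\int_0^1\psi\big(|(1-s)P_i+sP_j|\big)\,ds .
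\]

\emph{Energy of $\V Y$.} Let $Z_i=1-Y_i^2$. We use $Y_i^2-Y_j^2=2Y_i(Y_i-Y_j)-(Y_i-Y_j)^2$, and $\sum_jc_{ij}(Y_i-Y_j)=\kappa_i(y_i-Y_i)$ from \eqref{eq:systems}. They give
\[
(\V B\V Z)_i=\kappa_i(1-2y_iY_i+Y_i^2)+\sum_jc_{ij}(Y_i-Y_j)^2 .
\]
The first term is nonnegative because $|y_i|\le1$.
The vector $\V G=\V B^{-1}|\V g|$ satisfies $\V G\ge|\V P|$ entrywise, and $\V G^\top\V B\V Z=|\V g|^\top\V Z\le4$. Hence
\begin{equation}\label{eq:LP}
\sum_{e=\{i,j\}\in E}c_e\big(|P_i|+|P_j|\big)(\nabla_e\V Y)^2\le4 .
\end{equation}

\emph{Energy of $\V P$.} Let $\psi\ge0$ be continuous and integrable, and let $\Psi(x)=\int_0^x\psi(|s|)\,ds$ act entrywise.
Then $x\Psi(x)\ge0$ and $\nabla_e\Psi(\V P)=\langle\psi\rangle_e\nabla_e\V P$. Consequently
\begin{equation}\label{eq:moser}
\begin{split}
\sum_{e\in E}c_e\langle\psi\rangle_e(\nabla_e\V P)^2&\le\Psi(\V P)^\top\V B\V P\\
&=\Psi(\V P)^\top\V g\le4\int_0^\infty\psi .
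\end{split}
\end{equation}

\emph{Choice of the weight.} Set $z=a^2b^2/8$, $\tau_1=2/a^2$, $\tau_2=(1+z)\tau_1$, and $w(x)=\min(x+\tau_1,\tau_2)$.
By convexity of the absolute value, $\langle w\rangle_e\le\tau_1+(|P_i|+|P_j|)/2$. So \eqref{eq:LP} gives
\begin{equation}\label{eq:w1}
\sum_{e\in E'}c_e\langle w\rangle_e(\nabla_e\V Y)^2\le\tau_1a^2+2=4 .
\end{equation}
The function $\psi=1/w-1/\tau_2$ is nonnegative, with integral $\log(1+z)-z/(1+z)$. Also $b^2/\tau_2=4z/(1+z)$. So \eqref{eq:moser} gives
\begin{equation}\label{eq:w2}
\sum_{e\in E'}c_e\langle1/w\rangle_e(\nabla_e\V P)^2\le4\log(1+z).
\end{equation}
Since $\langle w\rangle_e\langle1/w\rangle_e\ge1$, the lemma follows from \eqref{eq:w1}, \eqref{eq:w2} and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We may assume that $U=U_{q,k}$ is nonempty.
The vector $\V B\V Y$ is supported on $V_{tr}$, so Lemmas~\ref{lem:basic} and~\ref{lem:cheb} give $[\V Y]_U\le a:=2\rho^q$.
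Lemma~\ref{lem:adj} gives $[\V P]_U\le b:=80\rho^{-q}\zeta$. Thus $ab=160\,\zeta$.

By the first inequality in \eqref{eq:semi}, Lemma~\ref{lem:log} applies to $E'=E_{q,k}$. With \eqref{eq:adjoint}, it yields
\[
\M_{q,k}\le4\sqrt{\log(1+3200\,\zeta^2)}\le4\sqrt{3200}\sqrt{\log(1+\zeta^2)},
\]
which proves \eqref{eq:main}.
By the second inequality in \eqref{eq:semi}, $|\nabla_e\V f|\le\sqrt{2/\mu_{\min}}\,[\V f]_U$ for $e\in E_{q,k}$.
Hence $|\nabla_e\V Y||\nabla_e\V P|\le2ab/\mu_{\min}$, which proves \eqref{eq:point}.\hfill$\square$

\section{Optimality of the bound}\label{sec:lower}

We now show that no bound on the mass in terms of $q$, $k$, $\mu$ and $\eta$ can beat \eqref{eq:main} by more than a constant factor.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property.
For all integers $q,k\ge0$, all $0<\mu\le1/2$ and all $0<\eta\le10^{-3}$, there is an instance of \eqref{eq:inner}--\eqref{eq:outer} with weights in $[0,1]$ and $y_\infty\le1$ that satisfies \eqref{eq:class} and
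\[
\M_{q,k}\ge c_0\sqrt{\log(1+\zeta^2)} .
\]
\end{theorem}

The instance is built from a weighted binary tree, with the inner labels at the leaves and the outer labels in the left half. We compute its spectral parameters, bound from below the mass in the right half, and then tune the depths.

An instance satisfying \eqref{eq:class} for some $\mu$ satisfies it for all smaller values. Since $\zeta$ is continuous in $\mu$, and $\mu\le1/2$ implies $\rho>1/6$, we may increase $\mu$ slightly and assume that $\rho\ge1/6$ is rational.
Let $h$ be the least positive integer such that $R:=\rho^{-2h}\ge2$. Then
\begin{equation}\label{eq:R}
2\le R\le36 ,
\end{equation}
because either $h=1$ or $R<4$.
The construction depends on integers $D,I,J,S,K$ with
\begin{equation}\label{eq:param}
0\le I<J<D,\qquad S,K\ge1,\qquad S+K\le D .
\end{equation}

\subsection{The graph and its spectrum}

Take the complete binary tree of depth $D$ and replace each edge by a path of $h$ edges, called a \emph{segment}. Call the result $\T$.
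The \emph{level} of a node is its distance to the root, and the leaves have level $N=Dh$.
The segments of \emph{generation} $t$ join levels $(t-1)h$ and $th$.
We index the leaves by $\V\epsilon\in\{\pm1\}^D$, where $\epsilon_t$ is the turn taken in generation $t$. The left and right halves of $\T$ correspond to $\epsilon_1=-1$ and $\epsilon_1=1$.

Let $\omega_r=\rho^{2(r-N)}$. The edges between levels $r$ and $r+1$ share equally the total conductance
\[
C_r=\frac1{\omega_r-\omega_{r+1}}=\frac{\rho^{2(N-r)}}{1-\rho^2}.
\]
Put $\kappa_x=2^{-D}$ on the leaves and $\kappa_x=0$ elsewhere. Let $\V B_\T$ be the matrix of the corresponding form \eqref{eq:form}, and let $m_x$ be its diagonal entries.

The $m_x$ are rational, so there is $\delta>0$ such that all $n_x=m_x/\delta$ are integers.
The graph $\mathcal G$ has $n_x$ copies of each node $x$. For each edge $\{x,x'\}$ of $\T$, every copy of $x$ is joined to every copy of $x'$ with conductance $c_{xx'}/(n_xn_{x'})$.
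We take $\lambda$ large enough that the weights $A_e=|E|c_e/\lambda$ are at most $1$.

Let $V_{tr}$ consist of the copies of the leaves. All leaves $x$ have the same $n_x$, so $1/|V_{tr}|=\kappa_x/n_x$.
Let $V_{out}$ consist of the copies of the nodes of the left half whose level lies in $(Ih,Jh]$.

A vector $\V f$ on $\T$ lifts to $\mathcal G$ by giving each copy of $x$ the value $f_x$. By construction,
\begin{equation}\label{eq:lift}
(\V B\V f)_i=(\V B_\T\V f)_x/n_x\quad\text{for each copy $i$ of $x$.}
\end{equation}

\begin{lemma}\label{lem:spec}
This instance satisfies $\mu_{\min}/\mu_{\max}\ge\mu$ and $\mu_{\min}|V_{out}|\ge R^{J-D}/16$.
\end{lemma}
\begin{proof}
Every diagonal entry of $\V B$ equals $m_x/n_x=\delta$. So $\V W=\V I-\V B/\delta$ is symmetric with nonnegative entries.
Let $\phi_x=\rho^r$ at level $r$, and $\beta=2\rho/(1+\rho^2)$.

At a level $0<r<N$, we have $C_{r-1}=\rho^2C_r$. The edge to the parent thus accounts for a fraction $\rho^2/(1+\rho^2)$ of $m_x$, and the edges to the children for the rest. This gives $\V W\V\phi=\beta\V\phi$ on such levels.
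At the root, $\V W\V\phi=\rho\V\phi$.
At a leaf, the parent accounts for a fraction $C_{N-1}/(C_{N-1}+1)=\rho^2$ of $m_x$, so again $\V W\V\phi=\rho\V\phi$.

Hence $\V W\V\phi\le\beta\V\phi$ with $\V\phi>0$, and the spectral radius of $\V W$ is at most $\beta$.
The spectrum of $\V B$ therefore lies in $[\delta(1-\beta),\delta(1+\beta)]$. The first claim follows from $(1-\beta)/(1+\beta)=\mu$.

The sum of the $m_x$ over a level $0<r<N$ is $(1+\rho^2)C_r$, and half of it is on the left. Thus
\begin{align*}
\mu_{\min}|V_{out}|&\ge\frac{(1-\beta)(1+\rho^2)}2\sum_{r=Ih+1}^{Jh}C_r\\
&=\frac{R^{J-D}(1-R^{I-J})}{2(1+\rho)^2}\ge\frac{R^{J-D}}{16}.\qedhere
\end{align*}
\end{proof}

\subsection{The labels and their hypergradient}

Give the copies of the leaf $\V\epsilon$ the label
\[
y(\V\epsilon)=\tfrac12\sign(\epsilon_{S+1}+\dots+\epsilon_{S+K}).
\]
These labels determine $\V Y$, and $\|\V Y\|_\infty\le1/2$ as in Lemma~\ref{lem:basic}.
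For $u\in V_{out}$, set $y_u=Y_u-1/2$. Then $y_\infty\le1$, and $g_u=1/|V_{out}|$ on $V_{out}$.

\begin{lemma}\label{lem:mass}
Let $E'$ be the set of edges of $\mathcal G$ that come from generations $S+1,\dots,S+K$ of the right half. Then
\[
\sum_{e\in E'}A_e\Big|\frac{\partial F_{out}}{\partial A_e}\Big|\ge\frac{(J-I)\sqrt K}{28\,R^J}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:lift}, $\V Y$ and $\V P$ are lifts of the solutions of \eqref{eq:systems} on $\T$, where the source at a node $x$ whose copies lie in $V_{out}$ is $n_x/|V_{out}|$.
Lifting preserves the sums of $c_e|\nabla_e\V Y||\nabla_e\V P|$, so we work on $\T$.

\emph{The adjoint.} View $\V P$ as a potential, each leaf being joined to a grounded node by a conductance $2^{-D}$.
By symmetry, $\V P$ is constant on each level of each half. Merging these sets turns the network into a cycle through the root and the ground.
Within one half, the resistance from level $r$ to the ground is $2\omega_r$, and the whole cycle has resistance $4\omega_0$.
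A current injected at level $r$ on the left therefore sends a fraction $\omega_r/(2\omega_0)=\rho^{2r}/2$ through the root.

The sources have total intensity $1$, and the share of level $r\in(Ih,Jh]$ is proportional to $\rho^{-2r}$. The current entering the right half is thus
\begin{equation}\label{eq:theta}
\theta=\frac{(J-I)h}{2\sum_{r=Ih+1}^{Jh}\rho^{-2r}}\ge\frac{J-I}{4R^J},
\end{equation}
since the sum is at most $h\sum_{t\le J}R^t\le2hR^J$.
On every edge of generation $t$ in the right half, $c_e|\nabla_e\V P|=2^{1-t}\theta$.

\emph{The prediction.} Fix $S<t\le S+K$, and let $v$ be one of the $2^{t-2}$ nodes at level $r_0=(t-1)h$ in the right half.
For $r_0<r\le N$, let $\Delta_r$ be the mean of $\V Y$ at level $r$ in the branch $\epsilon_t=1$ below $v$, minus the same mean in the branch $\epsilon_t=-1$. Put $\Delta_{r_0}=0$. Let $\Delta(v)$ be the corresponding difference of mean labels.

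Summing the equations \eqref{eq:systems} over each level of each branch shows that
\[
C_r(\Delta_{r+1}-\Delta_r)=\Delta(v)-\Delta_N\qquad(r_0\le r<N).
\]
Since $\omega_N=1$, the solution is $\Delta_r=(1-\omega_r/\omega_{r_0})\Delta(v)$.
The sum of $|\nabla_e\V Y|$ over the two segments below $v$ is therefore at least $|\Delta_{th}|=(1-1/R)|\Delta(v)|\ge|\Delta(v)|/2$.

Let $\V\epsilon$ be uniform on $\{\pm1\}^D$. As $y$ does not depend on $\epsilon_1$, the mean of $\Delta(v)$ over $v$ is $2\,\mathbb E[\epsilon_ty(\V\epsilon)]$.
So generation $t$ contributes at least $\frac\theta2\mathbb E[\epsilon_ty(\V\epsilon)]$.
Summing over $t$ gives at least $\frac\theta4\mathbb E|X|$, where $X=\epsilon_{S+1}+\dots+\epsilon_{S+K}$.
Since $\mathbb EX^2=K$ and $\mathbb EX^4\le3K^2$, H\"older's inequality gives $\mathbb E|X|\ge\sqrt{K/3}$. We conclude with \eqref{eq:theta} and $16\sqrt3<28$.
\end{proof}

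\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\bar q=\lceil q/h\rceil$ and $\bar k=\lceil k/h\rceil$. Let $H$ be the largest integer with $R^{-H}\ge16\eta$. Then $H\ge1$, because $16\eta<1/36$.
We always take $D=J+H$, so that \eqref{eq:class} holds by Lemma~\ref{lem:spec}.
By \eqref{eq:R}, $\eta\asymp R^{-H}$, $\rho^{2q}\asymp R^{-\bar q}$ and $\rho^{2k}\asymp R^{-\bar k}$. Hence
\begin{equation}\label{eq:zetaR}
\zeta\asymp R^{H-\bar q}\log\big(1+R^{(\bar q-\bar k-H)/2}\big)\le R^{(H-\bar q-\bar k)/2}.
\end{equation}
The endpoints of the edges of $E'$ are at least $(S+I)h$ hops from $V_{out}$ and at least $(D-S-K)h$ hops from $V_{tr}$. So if
\begin{equation}\label{eq:far}
S+I\ge\bar k,\qquad S+K+\bar q\le J+H,
\end{equation}
then $E'\subseteq E_{q,k}$, and Lemma~\ref{lem:mass} gives $\M_{q,k}\gtrsim(J-I)R^{-J}\sqrt K$.
Each of the following choices satisfies \eqref{eq:param} and \eqref{eq:far}.

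\textbf{Case $H\ge\bar q+\bar k$.}
Take $I=0$, $J=2$, $S=\bar k+1$ and $K=H-\bar q-\bar k+1$.
Then $\M_{q,k}\gtrsim\sqrt K$, while $\log(1+\zeta^2)\lesssim K$ by \eqref{eq:zetaR}.

\textbf{Case $\bar q-\bar k\le H<\bar q+\bar k$.}
Take $I=\lceil(\bar q+\bar k-H)/2\rceil$, which is at most $\bar k$, and $J=I+2$, $S=\bar k-I+1$, $K=1$.
Then $\M_{q,k}\gtrsim R^{(H-\bar q-\bar k)/2}\gtrsim\zeta$.

\textbf{Case $H<\bar q-\bar k$.}
Take $I=\bar k$, $J=\bar q-H+2$ and $S=K=1$.
Then $\M_{q,k}\gtrsim(\bar q-\bar k-H+2)R^{H-\bar q}\gtrsim\zeta$.

Since $\zeta\ge\sqrt{\log(1+\zeta^2)}$, the theorem holds in all three cases.\hfill$\square$

\section{Scarcity with clustered labels and other losses}

The placement of the labels enters Theorem~\ref{thm:upper} through the spectrum of $\V B$.
By Lemma~\ref{lem:volume}, $\mu$ and $\mu_{\min}$ cannot both be large when many nodes are far from $V_{tr}$. This agrees with the slower decay observed in \cite{ghanem} for clustered labels.
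The same proof gives a rate that is unaffected by clustering, and it also covers other losses.

\textbf{A rate that depends on the graph only.}
Let $0=\nu_1<\nu_2\le\dots\le\nu_n$ be the eigenvalues of $\tilde{\V L}$. As for network flows \cite{rebeschini}, their gap forces decay.

\begin{proposition}\label{prop:gap}
Let $\gamma\in(0,1)$ satisfy $\gamma\le\nu_2/\nu_n$, and put
\[
\sigma=\frac{1-\sqrt\gamma}{1+\sqrt\gamma},\qquad
\Lambda=1+\frac{|V_{tr}|^{-1}+|V_{out}|^{-1}}{\lambda\nu_2}.
\]
Then, wherever the labels are placed,
\[
\M_{q,k}\le4y_\infty^2\sqrt{\log\big(1+32\Lambda\,\sigma^{2q+2\min(q,k)}\big)} .
\]
\end{proposition}
\begin{proof}
Assume $y_\infty=1$, and let $t=\V 1^\top\V g$, so that $|t|\le4$.
The vector $\V g-t\V\kappa$ is orthogonal to $\V 1$, and its squared norm is at most $16(|V_{tr}|^{-1}+|V_{out}|^{-1})$. Therefore
\begin{align*}
\|\V P\|_B^2&=t\,\V\kappa^\top\V P+(\V g-t\V\kappa)^\top\V P\\
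&\le4\Big(\sum_i\kappa_iP_i^2\Big)^{1/2}+4\sqrt{\Lambda-1}\,\big(\lambda\V P^\top\tilde{\V L}\V P\big)^{1/2}\\
&\le4\sqrt\Lambda\,\|\V P\|_B .
\end{align*}
Now repeat the proof of Lemma~\ref{lem:cheb} with the matrix $\tilde{\V L}$, the interval $[\gamma\nu_n,\nu_n]$ and the form $\lambda\V f^\top\tilde{\V L}\V f$, to which the eigenvalue $0$ does not contribute.
It shows that $\sum_{e\subseteq U}c_e(\nabla_e\V f)^2\le4\sigma^{2r}\|\V f\|_B^2$ whenever $U$ is at distance at least $r$ from the support of $\tilde{\V L}\V f$.
By \eqref{eq:systems}, $\tilde{\V L}\V Y$ is supported on $V_{tr}$ and $\tilde{\V L}\V P$ on $V_{tr}\cup V_{out}$.
Apply Lemma~\ref{lem:log} with $a=2\sigma^q$ and $b=8\sqrt\Lambda\,\sigma^{\min(q,k)}$.
\end{proof}

\textbf{Non-quadratic losses.}
Replace the square at each labelled node $i$ by a loss $\ell_i(Y_i)$. Assume that $\ell_i$ is $C^2$ with $\ell_i''>0$ on $V_{tr}$, that it is differentiable on $V_{out}$, and that the inner problem has a minimizer $\V Y$. This covers the binary cross entropy on logits when both classes occur in $V_{tr}$.
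With all derivatives evaluated at $\V Y$, let $\bar\ell$ be the mean of $\ell_i''$ over $V_{tr}$, and set, for $i\in V_{tr}$,
\[
\kappa_i=\frac{\ell_i''}{\bar\ell\,|V_{tr}|},\qquad z_i=Y_i-\frac{\ell_i'}{\ell_i''},\qquad\lambda'=\frac{2\lambda}{\bar\ell}.
\]

\begin{proposition}
Theorem~\ref{thm:upper} holds for these losses with $\V B=\diag(\V\kappa)+\lambda'\tilde{\V L}$, with $\lambda'$ in place of $\lambda$, and with $\frac14\max_{V_{tr}}|z_i|\cdot\max_{V_{out}}|\ell_u'|$ in place of $y_\infty^2$.
\end{proposition}
\begin{proof}
The optimality condition reads $\V B\V Y=\diag(\V\kappa)\V z$, and the inner Hessian is $\bar\ell\V B$.
The implicit function theorem gives \eqref{eq:adjoint} with $\lambda'$ and with $g_u=\ell_u'/|V_{out}|$.
Besides \eqref{eq:systems} and \eqref{eq:adjoint}, Section~\ref{sec:upper} uses only that $\V\kappa$ is a probability vector on $V_{tr}$, that the inner labels are bounded by $1$, and that $\V g$ is supported on $V_{out}$ and bounded by $4/|V_{out}|$.
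It remains to rescale $\V z$ and $\V g$ separately.
\end{proof}

\section{An unweighted example}

The graphs of Section~\ref{sec:lower} are weighted and spread the mass over many edges. The new exponent is already attained by one edge of an unweighted tree.

Take two complete $4$-ary trees of depth $q\ge1$, with unit weights, and join their roots by an edge $e$.
Let $V_{tr}$ be the set of leaves, labelled $1/2$ in the first tree and $-1/2$ in the second.
Choose $\lambda$ so that the common conductance is $c=\lambda/|E|=1/(3|V_{tr}|)$.
For $0\le k\le J<q$, let $V_{out}$ be the set of nodes of the first tree with depth in $[k,J]$, labelled $y_u=Y_u-1/2$. Then $e\in E_{q,k}$ and $1/2\le y_\infty\le1$.

The matrix $5c\V I-\V B$ has nonnegative entries, and it maps the vector $\phi=2^{-\mathrm{depth}}$ to a vector bounded by $4c\phi$.
So the spectrum of $\V B$ lies in $[c,9c]$, and we may take $\mu=1/9$, $\rho=1/2$ and $\eta=c|V_{out}|\asymp4^{J-q}$. This gives
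\[
\zeta\asymp(J-k+1)\,4^{-J}.
\]
Merge the levels of each tree as before. The resistance from depth $r$ to the ground within one tree is $4^{-r}/(3c)$, and the whole cycle has resistance $5/(3c)$.
Hence $|\nabla_e\V Y|=3/5$, and a current injected at depth $r$ sends a fraction $4^{-r}/5$ through $e$. Depth $r\in[k,J]$ receives the current $4^r/|V_{out}|$, so
\[
\Big|\frac{\partial F_{out}}{\partial A_e}\Big|=\frac{3(J-k+1)}{25\,|V_{out}|}\asymp\zeta .
\]
Thus this edge attains both \eqref{eq:main} and \eqref{eq:point} up to absolute constants.

For $k=0$ and $J=q-1$, the hypergradient is of order $q\,4^{-q}$, whereas the rate $\rho^{q+k}$ gives only $2^{-q}$.
The graph contains growing balls of the $5$-regular tree, whose Laplacian has spectrum $[1,9]$ \cite{kesten}, so $\mu_{\min}/\mu_{\max}\to1/9$. The right side of \eqref{eq:old} is then $(16/9+o(1))^q$, which tends to infinity.

\section{Conclusion}

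We determined, up to absolute constants, the worst-case hypergradient mass on remote edges under the Laplacian regularization, for all distances $q,k$ and all $\mu\le1/2$ and $\eta\le10^{-3}$.
The two label sets play different roles: when $q>k$, the distance to the inner labels counts twice, because it also limits how many outer labels can be nearby.
Our bound for individual edges improves that of \cite{ghanem} on every instance, up to an absolute constant, and is attained by the trees above.
We have not shown that it is tight for all parameter values, nor that Proposition~\ref{prop:gap} is. Sharp rates for specific families, such as random geometric graphs, are a natural next question.

\end{document}
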